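\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\boldsymbol}

\title{\textbf{On simplifying the proofs of posterior concentration and propriety under Global-Local priors in Small Area Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fay-Herriot (FH) model can be extended to unknown sampling variances by giving them a prior centered at a Generalized Variance Function (GVF). Watakajaturaphon and F\'uquene-Pati\~no (2026) introduced a Global-Local (GL) prior of this kind and stated two theorems, on the concentration of the posterior shrinkage factor and on the propriety of the joint posterior. Their proofs rest on several pages of estimates involving Gamma functions. We give short and self-contained proofs in which the prior is treated as a multiplicative error around the GVF. Concentration then follows from the boundedness of the likelihood and Markov's inequality, with the same rate and an explicit constant. Propriety follows from one linear change of variables, used twice. The original propriety statement omits the requirement that the covariate matrices have full rank. We show that this requirement is necessary, and that the original condition on the signs of the covariates can be dropped.
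\end{abstract}

\section{Introduction}\label{sec:intro}

Small Area Estimation (SAE) deals with domains whose samples are too small for direct survey estimates to be reliable. For areas $i=1,\dots,m$ with direct estimates $y_i$ and covariates $\bs x_i\in\R^p$, the Fay-Herriot (FH) model \citep{FH} is
\begin{equation}\label{FH}
y_i\mid\theta_i,\sigma_i^2\sim N(\theta_i,\sigma_i^2),\qquad
\theta_i\mid\bs\beta,\sigma_u^2\sim N(\bs x_i^\top\bs\beta,\sigma_u^2).
\end{equation}
When the sampling variances $\sigma_i^2$ are unknown, their direct estimates $D_i$ can be modeled as in \cite{YC}, by the Gamma distribution with shape and rate
\begin{equation}\label{Ga}
D_i\mid\sigma_i^2\sim{\rm Ga}\left(\frac{\nu_i}{2},\frac{\nu_i}{2\sigma_i^2}\right),\qquad \nu_i=n_i-1,
\end{equation}
where $n_i$ is the sample size. As this model requires, $n_i>1$ and $D_i>0$ throughout.

Several Inverse-Gamma (IG) priors have been combined with (\ref{FH}) and (\ref{Ga}). \cite{Maples} and \cite{STK} let the prior scale depend on covariates $\bs z_i\in\R^q$ through the Generalized Variance Function (GVF) $\tilde\eta_i=\exp(\bs z_i^\top\bs\eta)$. \cite{Tang} brought Global-Local (GL) priors to the random effects in SAE, and \cite{Hamura} constructed GL priors for the means of Gamma observations. Recently, \cite{WF}, hereafter WF, joined these ideas in the prior
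\begin{equation}\label{GL}
\sigma_i^2\mid\omega_i,\alpha,\bs\eta\sim{\rm IG}(\alpha\omega_i+1,\alpha\omega_i\tilde\eta_i),\qquad
\pi^{\rm BP}(\omega_i)=\frac{\omega_i^{a-1}(1+\omega_i)^{-(a+b)}}{B(a,b)}.
\end{equation}
Here IG is parametrized by shape and scale, $\alpha>0$ is the global parameter, and the local parameters $\omega_i>0$ have a Beta Prime (BP) prior with $a,b>0$. Variables at each level of the hierarchy are conditionally independent.

WF state two theorems for this model. Their Theorem 2.1 gives the rate at which the posterior shrinkage factor concentrates near one, and their Theorem 3.1 gives conditions for the joint posterior to be proper. Both proofs begin by integrating out $\sigma_i^2$. This produces a ratio of Gamma functions and a Student-type kernel in $\theta_i$, whose growth in $\alpha\omega_i$ has to be balanced using Stirling bounds. The propriety proof, adapted from \cite{STK}, goes on to split the domains of $\bs\theta$, of $\bs\eta$ and of the products $\alpha\omega_i$ into cases. We know of no other proof of either theorem. A related propriety result, for the Gamma model without covariates, appears in the supplement of \cite{Hamura} and also starts from a ratio of Gamma functions.

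In this paper we integrate out $\theta_i$, which is only a Normal convolution, and keep $\sigma_i^2/\tilde\eta_i$ as a random variable. No Gamma function then has to be estimated. We obtain three things. First, the concentration theorem holds for every $\alpha\ge1$ with an explicit constant, and its proof needs just two moments of the IG distribution. Second, propriety follows without any splitting of domains, from the sole fact that the prior of $\sigma_i^2/\tilde\eta_i$ is proper and free of $\bs\eta$. Third, the resulting conditions for propriety are necessary as well as sufficient, which corrects the statement in WF.

The tools are classical. Bounding the numerator of a posterior probability from above, and its denominator from below by the prior mass of a good set, goes back at least to \cite{Schwartz}. Concentration inequalities for shrinkage factors in Normal models were given by \cite{DG} and \cite{Tang}. The change of variables we use for a flat prior on regression coefficients appears, for instance, in the proof of Proposition 2.1 of \cite{Gagnon}. That propriety need not depend on a mixing distribution was shown for regression with scale mixtures of Normals by \cite{FS}. Our contribution is to show that these tools suffice for the model of WF.

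Section \ref{sec:approach} describes the representation and states the concentration theorem, and Section \ref{sec:proper} treats propriety. Section \ref{sec:app} relates the results to the applications in WF, and Section \ref{sec:concl} concludes. Complete proofs are in the supplementary material after the references.

\section{Proposed approach}\label{sec:approach}

\subsection{Global-Local prior as a multiplicative error}

Let $v_i=\sigma_i^2/\tilde\eta_i$. Because the second IG parameter is a scale, the prior (\ref{GL}) is equivalent to
\begin{equation}\label{mult}
\sigma_i^2=\tilde\eta_iv_i,\qquad v_i\mid\omega_i,\alpha\sim{\rm IG}(\alpha\omega_i+1,\alpha\omega_i).
\end{equation}
In particular, the prior of $\bs v=(v_1,\dots,v_m)^\top$ does not involve $\bs\eta$. After $\theta_i$ is integrated out of (\ref{FH}), the density of $(y_i,D_i)$ given $\sigma_i^2=s$ is, up to a factor depending only on the data,
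\begin{equation}\label{lik}
L_i(s)=N(y_i\mid\bs x_i^\top\bs\beta,\,s+\sigma_u^2)\,g_i(s),\qquad
g_i(s)=s^{-\nu_i/2}\exp\left(-\frac{\nu_iD_i}{2s}\right).
\end{equation}
The function $L_i$ involves neither $\alpha$ nor $\omega_i$.

\subsection{Posterior shrinkage factor}

The full conditional mean of $\sigma_i^2$ is a weighted average that gives $\tilde\eta_i$ the weight
\[
\kappa_i^{\rm post}=\frac{\alpha\omega_i}{n_i/2+\alpha\omega_i},
\]
called the posterior shrinkage factor. Under the prior, the event $\{\kappa_i^{\rm post}<\varepsilon_i\}$ has probability $O(\alpha^{-a})$. The data can increase this probability by at most the ratio of the maximum of the likelihood to its prior mean, and this ratio is bounded over $\alpha\ge1$. This gives Theorem 2.1 of WF.

\begin{theorem}[Posterior concentration]\label{thm:conc}
Consider the model (\ref{FH})--(\ref{GL}) with any $a,b>0$, and write $\Delta_i^{\rm post}=(y_i,D_i,n_i,\alpha,\bs z_i^\top\bs\eta,\bs x_i^\top\bs\beta,\sigma_u^2)$. For each $\varepsilon_i\in(0,1)$ there is a finite constant $C$, not depending on $\alpha$, such that
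\[
\P(\kappa_i^{\rm post}<\varepsilon_i\mid\Delta_i^{\rm post})\le C\alpha^{-a}\qquad\text{for all }\alpha\ge1.
\]
In particular, this probability tends to zero as $\alpha\to\infty$.
\end{theorem}

\begin{proof}
Given in Appendix \ref{pf:conc}, with the value of $C$ in (\ref{const}).
\end{proof}

\section{Posterior propriety}\label{sec:proper}

WF complete the model with a prior $\pi(\alpha)$ and the flat prior $\pi(\bs\beta,\sigma_u^2,\bs\eta)\propto1$. The joint posterior of $(\bs\theta,\bs\sigma^2,\bs\beta,\sigma_u^2,\alpha,\bs\omega,\bs\eta)$ is then proportional to
\begin{equation}\label{post}
\pi(\alpha)\prod_{i=1}^m N(y_i\mid\theta_i,\sigma_i^2)\,N(\theta_i\mid\bs x_i^\top\bs\beta,\sigma_u^2)\,g_i(\sigma_i^2)\,
{\rm IG}(\sigma_i^2\mid\alpha\omega_i+1,\alpha\omega_i\tilde\eta_i)\,\pi^{\rm BP}(\omega_i).
\end{equation}
Let $\mathbf X=(\bs x_1,\dots,\bs x_m)$ and $\mathbf Z=(\bs z_1,\dots,\bs z_m)$. Theorem 3.1 of WF asserts that (\ref{post}) is integrable when $\pi(\alpha)$ is proper, $m>p+2$, $n_i>1$, and each coordinate of $\bs z_i$ has the same sign in all areas.

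That statement needs two rank conditions. The condition ${\rm rank}(\mathbf X)=p$ is tacit in WF, whose proof inverts $\mathbf X\mathbf X^\top$. The condition ${\rm rank}(\mathbf Z)=q$ is missing, and the sign condition does not replace it. For example, $m=4$, $p=1$, $x_i=1$, $n_i=7$ and $\bs z_i=(1,\log 7)^\top$ satisfy the stated conditions. Yet (\ref{post}) is then constant in $\bs\eta$ along the direction $(\log7,-1)^\top$, so its integral is infinite.

The next theorem has no sign condition and is an equivalence. It therefore gives the conclusion of WF in every case in which that conclusion is true.

\begin{theorem}[Posterior propriety]\label{thm:proper}
Let $a,b>0$, let $\pi(\alpha)$ be proper, and let $n_i>1$ and $D_i>0$ for all $i$. The posterior (\ref{post}) is proper if and only if
\[
m>p+2,\qquad{\rm rank}(\mathbf X)=p,\qquad{\rm rank}(\mathbf Z)=q.
\]
\end{theorem}

\begin{proof}
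Given in Appendix \ref{pf:proper}.
\end{proof}

\section{Applications}\label{sec:app}

The proofs in WF use two assumptions that are absent from their statements, and both fail in their data analyses. The concentration proof assumes $n_i/2>a$ in one step, whereas the Corn data are analyzed with $a=2$ and include sample sizes $n_i=3$. The propriety proof assumes $\int_0^\infty\alpha^{-am}\pi(\alpha)\,d\alpha<\infty$, which is false for $a=2$ and the ${\rm Ga}(1,1)$ prior of both applications. Theorems \ref{thm:conc} and \ref{thm:proper} need neither assumption.

For the Colombian educational attainment data, WF replace $\nu_i=n_i-1$ by estimated degrees of freedom and give $\sigma_u^2$ an IG prior. The sufficiency part of Theorem \ref{thm:proper} covers this variant too. Its proof uses only $0<\nu_i<\infty$, and a bounded prior density for $\sigma_u^2$ only multiplies the upper bound by a constant.

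\section{Conclusions}\label{sec:concl}

Writing the GL prior as a multiplicative error separates it from the likelihood, and both theorems then reduce to elementary bounds on the likelihood. The proofs also show what each result needs from the prior. The rate $\alpha^{-a}$ comes from the mass of the local prior near zero, while propriety holds for any proper prior on $\bs v$. In practice, it is the rank of the GVF covariates that should be checked, and their signs are irrelevant.

\appendix

\section{Supplementary Material}

We prove Theorem \ref{thm:conc} in Section \ref{pf:conc} and Theorem \ref{thm:proper} in Section \ref{pf:proper}. The two proofs are independent, and neither uses a result from the papers cited above.

\section{Proofs}

We write $\P_0$ and $\E_0$ for prior probability and expectation. The parameter $\alpha$ is fixed in Section \ref{pf:conc} and drawn from $\pi(\alpha)$ in Section \ref{pf:proper}. Two elementary facts are needed.

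\begin{itemize}
\item If $v\sim{\rm IG}(\xi+1,\xi)$ with $\xi>0$, then $v$ has mean $1$ and $1/v\sim{\rm Ga}(\xi+1,\xi)$ has mean $1+1/\xi$. Hence
\begin{equation}\label{mom}
\E(v+1/v)=2+1/\xi.
\end{equation}

\item Let $\bs w_1,\dots,\bs w_m$ span $\R^d$, and choose $J\subseteq\{1,\dots,m\}$ so that $\mathbf W_J=(\bs w_i)_{i\in J}$ is an invertible $d\times d$ matrix. For bounded integrable functions $f_i\ge0$ on $\R$,
\begin{equation}\label{basis}
\int_{\R^d}\prod_{i=1}^m f_i(\bs w_i^\top\bs\gamma)\,d\bs\gamma
\le\frac{1}{|\det\mathbf W_J|}\prod_{i\in J}\int_\R f_i(t)\,dt\ \prod_{i\notin J}\sup f_i.
\end{equation}
To see this, bound each factor with $i\notin J$ by its supremum and substitute $t_i=\bs w_i^\top\bs\gamma$ for $i\in J$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:conc}}\label{pf:conc}

\begin{proof}
Put $c=n_i\varepsilon_i/\{2(1-\varepsilon_i)\}$, so that $\kappa_i^{\rm post}<\varepsilon_i$ exactly when $\omega_i<c/\alpha$. By (\ref{mult}), (\ref{lik}) and Bayes' formula,
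\[
\P(\kappa_i^{\rm post}<\varepsilon_i\mid\Delta_i^{\rm post})
=\frac{\E_0[L_i(\tilde\eta_iv_i)\,1(\omega_i<c/\alpha)]}{\E_0[L_i(\tilde\eta_iv_i)]}.
\]
Since $g_i$ is largest at $s=D_i$, we have $L_i\le M:=g_i(D_i)/\sqrt{2\pi\sigma_u^2}$. The numerator is therefore at most
\[
M\,\P_0(\omega_i<c/\alpha)\le M\int_0^{c/\alpha}\frac{\omega^{a-1}}{B(a,b)}\,d\omega=\frac{Mc^a}{aB(a,b)}\,\alpha^{-a}.
\]
If $\alpha\ge1$ and $\omega_i\ge1$, then (\ref{mom}) gives $\E_0(v_i+1/v_i\mid\omega_i)\le3$. By Markov's inequality, $\P_0(1/6\le v_i\le6\mid\omega_i)\ge1/2$. The function $L_i$ is positive and continuous, so its minimum $\ell$ on $[\tilde\eta_i/6,\,6\tilde\eta_i]$ is positive. The denominator is thus at least $\ell\,\P_0(\omega_i\ge1)/2>0$, and the theorem holds with
\begin{equation}\label{const}
C=\frac{2Mc^a}{aB(a,b)\,\ell\,\P_0(\omega_i\ge1)},
\end{equation}
which does not depend on $\alpha$.
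\end{proof}

\subsection{Proof of Theorem \ref{thm:proper}}\label{pf:proper}

\begin{proof}
Integrate $\bs\theta$ out of (\ref{post}) and substitute $\sigma_i^2=\tilde\eta_iv_i$. The prior of $\bs v$ is proper and, by (\ref{mult}), free of $(\bs\beta,\sigma_u^2,\bs\eta)$. By Tonelli's theorem, the total integral of (\ref{post}) is therefore $\E_0[I(\bs v)]$, where
\[
I(\bs v)=\int_{\R^q}\int_0^\infty\int_{\R^p}\prod_{i=1}^m L_i(\tilde\eta_iv_i)\,d\bs\beta\,d\sigma_u^2\,d\bs\eta.
\]

\emph{Sufficiency.} We bound $I(\bs v)$ by a constant. Let $r=(m-p-2)/2>0$ and $s=\min_i\sigma_i^2$. Each function $t\mapsto N(y_i\mid t,\sigma_i^2+\sigma_u^2)$ has integral one and is at most $(s+\sigma_u^2)^{-1/2}$. Hence (\ref{basis}) with $\bs w_i=\bs x_i$ gives a constant $C_1$, depending only on $\mathbf X$, such that
\begin{align*}
\int_0^\infty\!\int_{\R^p}\prod_{i=1}^m N(y_i\mid\bs x_i^\top\bs\beta,\sigma_i^2+\sigma_u^2)\,d\bs\beta\,d\sigma_u^2
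&\le C_1\int_0^\infty(s+\sigma_u^2)^{-(m-p)/2}\,d\sigma_u^2\\
&=\frac{C_1}{r}\,s^{-r}\le\frac{C_1}{r}\prod_{i=1}^m\{1+(\sigma_i^2)^{-r}\}.
\end{align*}
Multiply by $\prod_i g_i(\sigma_i^2)$ and integrate over $\bs\eta$. Since $\log\sigma_i^2=\bs z_i^\top\bs\eta+\log v_i$, we obtain
\[
I(\bs v)\le\frac{C_1}{r}\int_{\R^q}\prod_{i=1}^m h_i(\bs z_i^\top\bs\eta+\log v_i)\,d\bs\eta,\qquad
h_i(t)=(1+e^{-rt})\exp\left\{-\frac{\nu_i}{2}(t+D_ie^{-t})\right\}.
\]
The continuous function $h_i$ decays exponentially as $t\to\infty$ because $\nu_i>0$, and faster than exponentially as $t\to-\infty$ because $\nu_iD_i>0$. It is therefore bounded and integrable. Apply (\ref{basis}) again, with $\bs w_i=\bs z_i$ and $f_i(t)=h_i(t+\log v_i)$. A translation changes neither the integral nor the supremum of $h_i$, so $I(\bs v)\le C_2$ for a finite constant $C_2$ not depending on $\bs v$. Thus $\E_0[I(\bs v)]\le C_2$. This expectation is also positive, so the posterior is proper.

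\emph{Necessity.} We show that $I(\bs v)=\infty$ for every $\bs v$ when one of the conditions fails. If ${\rm rank}(\mathbf X)<p$ or ${\rm rank}(\mathbf Z)<q$, the positive integrand is invariant under translations of $\bs\beta$ or of $\bs\eta$ along some line, so its integral is infinite. If $m\le p+2$, fix $\bs\eta$ and consider the region $\sigma_u^2\ge1$, $\|\bs\beta\|\le\sigma_u$. There we have
\[
\frac{(y_i-\bs x_i^\top\bs\beta)^2}{\sigma_i^2+\sigma_u^2}\le(|y_i|+\|\bs x_i\|)^2
\qquad\text{and}\qquad
\sigma_i^2+\sigma_u^2\le(1+\sigma_i^2)\sigma_u^2,
\]
so the integrand is at least a positive multiple of $(\sigma_u^2)^{-m/2}$. For every $\bs\eta$, its integral over the region is then at least a positive multiple of $\int_1^\infty(\sigma_u^2)^{(p-m)/2}\,d\sigma_u^2=\infty$.
\end{proof}

\end{document}
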